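\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\tr}{^\intercal}

\begin{document}
\title{A Sharp Convergence Criterion for Gradient Tracking with Variance-Reduced Aggregation on Convex Problems with Unbounded Solution Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
VRA-GT is a Push-Pull method that filters communication noise by variance-reduced aggregation (VRA). It was proposed to obtain almost sure convergence on smooth convex problems without bounded level sets. We determine how far this guarantee extends. The noise is independent, the weighted pull noise is square summable, and the stepsizes are nonincreasing, not summable, and eventually at most a small multiple of the mixing factors. Let $\sigma_t^2$ be the variance of the $t$-th push noise, and let $b_t$ be the total stepsize with which VRA injects it. We prove that $\sum_t b_t^2\sigma_t^2<\infty$ implies almost sure convergence to a minimizer. For Gaussian noise and stepsizes whose consecutive ratios are bounded below, this condition is also necessary on every single problem with an unbounded solution set. On such problems VRA admits no stepsizes beyond those that work without it, when $\sigma_t^2$ has order $t^r$ with $0\le r<1$. We also show that the original convergence theorem is false as stated: under its hypotheses the objective values can be unbounded with probability at least $1/2$. The main tool is a maximal inequality for nonexpansive iterations in which each noise term is spread arbitrarily over time.
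\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{e} study $n\ge2$ agents that exchange noisy messages over a directed network in order to solve
\begin{equation}\label{model}
\min_{x\in\mathbb{R}^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where the smooth convex function $f_i$ is known only to agent $i$. The solution set $X^*$ is unbounded in many standard cases, such as rank-deficient least squares and overparameterized linear models.

With exact messages, (\ref{model}) is solved by the Push-Pull/AB method \cite{PSXN,XK}. Pu \cite{Pu} made this method robust by tracking cumulative gradients. His R-Push-Pull method uses constant parameters and reaches a neighborhood of the solution. Wang and Nedi\'c \cite{WN} obtain exact convergence with decaying weights, assuming bounded level sets and gradients. Wang and Ba\c{s}ar \cite{WB} use a strongly connected pull graph and its left eigenvector. Zhao, Song and Liu \cite{ZSL} proposed VRA-GT to remove these requirements. It filters the push noise with weights $\eta_k$, in the manner of \cite{CO}, and the choice $\eta_k\equiv1$ switches the filter off. Their Theorem 2 asserts almost sure convergence to a point of $X^*$ on convex problems, under conditions that do not relate $\eta_k$ to the stepsize $\alpha_k$. Later work gives an $\mathcal{O}(1/k)$ rate on undirected networks \cite{ZL} and a row-stochastic variant of cumulative tracking \cite{WWC}, both under strong convexity.

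All of these results give sufficient conditions. VRA makes the error small at each iteration, but it also makes the error persist, and an objective with flat directions integrates a persistent error. This raises the question:
\begin{center}
\emph{For exactly which parameters does VRA-GT converge when the solution set is unbounded?}
\end{center}
We answer it under Assumptions \ref{a:f}--\ref{a:par} below, with the trackers started at zero. These assumptions include independent noise, square summable weighted pull noise, and nonincreasing stepsizes that are eventually at most a small multiple of the mixing factors $\beta_k$. The contributions are as follows.
\begin{itemize}
\item \emph{An exact criterion.} Let $\sigma_t^2$ be the variance of the $t$-th push noise, and put
\begin{equation}\label{bt}
b_t:=\eta_t\sum_{k>t}\alpha_k\prod_{j=t+1}^{k-1}(1-\eta_j).
\end{equation}
VRA-GT converges almost surely if $\sum_t b_t^2\sigma_t^2<\infty$ (Theorem \ref{t:suf}). The conditions $\sum_k\alpha_k^2/\beta_k<\infty$ and $\alpha_k/\beta_k\to0$ of \cite{ZSL} are not needed. For Gaussian noise and $\inf_k\alpha_{k+1}/\alpha_k>0$, the criterion is necessary on \emph{each} problem with unbounded $X^*$ (Theorem \ref{t:nec}).

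\item \emph{A limit on what VRA can achieve.} If $\sigma_t^2\asymp t^r$ with $0\le r<1$, stepsizes that meet the criterion for some $\{\eta_k\}$ also meet it for $\eta_k\equiv1$ (Corollary \ref{c:main}). Thus R-Push-Pull with decaying parameters already dispenses with the requirements of \cite{WN,WB}.

\item \emph{The scope of the original theorem.} Under standard Gaussian noise, the conclusion of \cite[Theorem 2]{ZSL} holds for all the weights $\eta_k$ allowed there if and only if the minimizer is unique (Theorem \ref{t:uni}). With the stepsizes of the experiments in \cite{ZSL} and $\eta_k=0.01/k$, even the objective values can be unbounded (Proposition \ref{p:ex}).
\end{itemize}

Convergence of nonexpansive iterations is known for summable or martingale errors \cite{CP,BC} and for noise from a fixed Markov chain \cite{BZ}. The VRA error has a memory that may grow without bound, and its partial sums may be conditionally summable only. Theorem \ref{t:max} handles it by rounding each noise term to a single random time. Its proof combines randomized rounding, as in Maurey's method \cite{Pi}, with the leave-one-out stability argument of \cite{HRS}. We also use a shifted iterate in the spirit of \cite{MPP}. Drift along a solution set was used in \cite[Proposition F.1]{LK} to show that a centralized variance-reduced method can fail to converge on the zero operator.

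Section \ref{s:pre} states the assumptions. Section \ref{s:vra} describes the error of VRA and proves the maximal inequality. Section \ref{s:conv} proves the convergence and divergence theorems, and Section \ref{s:ex} gives the example.

\section{Notation and standing conditions}\label{s:pre}

Points of $\mathbb{R}^d$ are rows, a matrix $\x\in\mathbb{R}^{n\times d}$ has rows $x_i$, and $\|\x\|$ is its Frobenius norm. The matrix $\g(\x)$ has rows $\nabla f_i(x_i)$. The letter $K$ denotes a finite constant that may change from line to line.

\begin{ass}[\textbf{objectives}]\label{a:f}
Each $f_i$ is convex with $L$-Lipschitz gradient, and $X^*\neq\emptyset$.
\end{ass}

We use the standard cocoercivity inequality
\begin{equation}\label{coco}
\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle\ge L^{-1}\|\nabla f_i(x)-\nabla f_i(y)\|^2 .
\end{equation}
Summing it over $i$ for $x,y\in X^*$ shows that $\g^*:=\g(\one x^*)$ is the same for all $x^*\in X^*$. Also $\one\tr\g^*=0$.

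\begin{ass}[\textbf{networks}]\label{a:net}
$R$ is row stochastic, $C$ is column stochastic, and both have positive diagonals. The graphs of $R$ and $C\tr$ contain spanning trees with a common root.
\end{ass}

This is the network condition of \cite{ZSL}. By \cite{PSXN}, there are vectors $u,v\ge0$ with $u\tr R=u\tr$, $Cv=v$, $u\tr\one=v\tr\one=n$ and $c:=u\tr v/n>0$. Moreover, with $\Pi_R=\one u\tr/n$ and $\Pi_C=v\one\tr/n$, the matrices $R-\Pi_R$ and $C-\Pi_C$ have spectral radius below one. For $\gamma,\beta_k\in(0,1]$ put
\[
C_\gamma=(1-\gamma)I+\gamma C,\quad A=C_\gamma-\Pi_C,\quad R_k=(1-\beta_k)I+\beta_kR,\quad \bar x=u\tr\x/n,\quad \hat\x=\x-\one\bar x .
\]
Then there are Euclidean norms $\|\cdot\|_R,\|\cdot\|_C$ and a constant $\rho\in(0,1)$ such that
\begin{equation}\label{contr}
\|R_k\hat\x\|_R\le(1-\rho\beta_k)\|\hat\x\|_R,\qquad \|A\p\|_C\le(1-\rho)\|\p\|_C\qquad\text{for all }\x,\p .
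\end{equation}

Let $D$ be the off-diagonal part of $R$. Let $B_{ij}=1$ if $i\ne j$ and $C_{ij}>0$, and $B_{ij}=0$ otherwise. In matrix form, VRA-GT \cite[Algorithm 1]{ZSL} is
\begin{align*}
\s_{k+1}&=(1-\gamma)\s_k+\gamma\z_k+\g(\x_k),\\
\x_{k+1}&=R_k\x_k+\beta_kD\xi_k-\alpha_k(\s_{k+1}-\s_k),\\
\z_{k+1}&=(1-\eta_k)\z_k+C\big(\s_{k+1}-(1-\eta_k)\s_k\big)+\eta_kB\zeta_k .
\end{align*}
Row $j$ of $\xi_k$ (of $\zeta_k$) is the noise on the message pulled from (pushed by) agent $j$. Our $\zeta_k$ is denoted $\zeta_{k+1}$ in \cite{ZSL}. If $j$ pushes to nobody, its row of $\zeta_k$ is set to zero. We take $\s_1=\z_1=0$ and any deterministic $\x_1$. The method \emph{converges} if $\x_k\to\one x^\infty$ for some, possibly random, $x^\infty\in X^*$.

\begin{ass}[\textbf{noise}]\label{a:noise}
The rows of all $\xi_k,\zeta_k$ are independent, centered and square integrable, and $\sum_k\beta_k^2\E\|\xi_k\|^2<\infty$. We write $\sigma_k^2=\E\|\zeta_k\|^2$.
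\end{ass}

The noise is \emph{Gaussian} if each row is normal with covariance a multiple of the identity, which may depend on the agent and the time. It is \emph{standard Gaussian} if these multiples equal one, apart from the zero rows above.

\begin{ass}[\textbf{parameters}]\label{a:par}
$\gamma,\beta_k,\eta_k\in(0,1]$. The stepsizes $\alpha_k>0$ are nonincreasing, $\sum_k\alpha_k=\infty$, and $\alpha_k\le\theta\beta_k$ for all $k\ge k_0$ and some $k_0$. Here $\theta\in(0,1]$ is the constant of Lemma \ref{l:ne}, which depends only on $L,R,C,\gamma$.
\end{ass}

The last condition follows from the hypothesis $\alpha_k/\beta_k\to0$ of \cite{ZSL}. Monotonicity of $\alpha_k$ is not assumed there. We do not claim that our value of $\theta$ is optimal.

\section{The aggregation error and a maximal inequality}\label{s:vra}

The error $\phi_k=\z_k-C\s_k$ satisfies $\phi_1=0$ and $\phi_{k+1}=(1-\eta_k)\phi_k+\eta_kB\zeta_k$. Hence
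\begin{equation}\label{phi}
\phi_k=\sum_{t<k}\lambda_{kt}B\zeta_t,\qquad \lambda_{kt}:=\eta_t\prod_{j=t+1}^{k-1}(1-\eta_j)\quad(k>t),
\end{equation}
with $\lambda_{kt}:=0$ for $k\le t$. So $b_t=\sum_k\alpha_k\lambda_{kt}\in(0,\infty]$. Our criterion is
\begin{equation}\label{crit}
\sum_{t:\,\sigma_t>0}b_t^2\sigma_t^2<\infty .
\end{equation}

Since $\s_{k+1}=C_\gamma\s_k+\g(\x_k)+\gamma\phi_k$, the tracker is the sum of a part driven by the gradients and a part driven by $\phi_k$. Let $\p_k$ be $I-\Pi_C$ times the first part. The increment of the first part is then $\Pi_C\g(\x_k)+\p_{k+1}-\p_k$. The increment of the second part is
\begin{equation}\label{psi}
\psi_k=\gamma\sum_{j\le k}G_{k-j}\phi_j,\qquad G_0=I,\quad G_m=C_\gamma^m-C_\gamma^{m-1}.
\end{equation}
The norms $\|G_m\|$ decay geometrically, and $\sum_mG_m=\Pi_C$. With the state $\omega_k=(\x_k,\p_k)$, VRA-GT becomes
\begin{equation}\label{sys}
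\omega_{k+1}=T_k\omega_k+(\w_k,0),\qquad \w_k=\beta_kD\xi_k-\alpha_k\psi_k,
\end{equation}
where $T_k(\x,\p)=(\x^+,\p^+)$ is the noise-free step
\[
\p^+=A\p+(I-\Pi_C)\g(\x),\qquad \x^+=R_k\x-\alpha_k\big(\Pi_C\g(\x)+\p^+-\p\big).
\]
For each $x^*\in X^*$, the point $\omega^*=(\one x^*,\p^*)$ with $\p^*=(I-A)^{-1}\g^*$ is fixed by every $T_k$.

The input $\w_k$ is not a martingale difference, because each $\zeta_t$ is spread over all later iterations. The next theorem shows that, for nonexpansive maps, only the total weight of each noise term matters.

\begin{thm}\label{t:max}
Let $H$ be a finite-dimensional space with Euclidean norms $|\cdot|_k$, and let $F_k:H\to H$ satisfy $|F_ky-F_ky'|_{k+1}\le|y-y'|_k$. Let $\{\varepsilon_t\}$ be a countable family of independent, centered, square integrable random vectors. Let $M_{kt}$ be deterministic linear maps into $(H,|\cdot|_{k+1})$, finitely many of which are nonzero for each $k$. Put $\bar M_t=\sum_k\|M_{kt}\|$. If $y_1=y_1'$ is deterministic and
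\[
y_{k+1}=F_ky_k,\qquad y'_{k+1}=F_ky'_k+\sum_tM_{kt}\varepsilon_t,
\]
then
\[
\E\sup_k|y_k'-y_k|_k\le4\sqrt S,\qquad S:=\sum_t\bar M_t^2\,\E\|\varepsilon_t\|^2 .
\]
\end{thm}

\begin{proof}
Replace $F_k$ by $e\mapsto F_k(y_k+e)-F_ky_k$. We may thus assume that $F_k0=0$ and bound $e_k:=y'_k-y_k$, where $e_1=0$. By monotone convergence it suffices to treat a finite horizon. So we may assume that finitely many $M_{kt}$ are nonzero, and we discard every $t$ with $\bar M_t=0$.

Let $\tau_t$ be random times, independent of each other and of the noise, with $\mathbb{P}(\tau_t=k)=\pi_{kt}:=\|M_{kt}\|/\bar M_t$. Put $J_{kt}=M_{kt}\varepsilon_t/\pi_{kt}$, or $J_{kt}=0$ if $\pi_{kt}=0$. Then $|J_{kt}|_{k+1}\le r_t:=\bar M_t\|\varepsilon_t\|$. Define the rounded process by
\[
\tilde e_1=0,\qquad \tilde e_{k+1}=F_k\tilde e_k+U_k,\qquad U_k=\sum_t1_{\{\tau_t=k\}}J_{kt}.
\]

\emph{Step 1: fix the noise and average over the times.} Denote this average by $\E_\tau$. We have
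\[
\tilde e_{k+1}-e_{k+1}=F_k\tilde e_k-F_ke_k+\Xi_k,\qquad \Xi_k=\sum_t(1_{\{\tau_t=k\}}-\pi_{kt})J_{kt}.
\]
Here $\E_\tau\Xi_k=0$, $\E_\tau|\Xi_k|_{k+1}^2\le\sum_t\pi_{kt}r_t^2$, and $e_k$ does not depend on the times.

Let $\tilde e^{\,t}_k$ be the rounded process with the jump of index $t$ deleted. It does not depend on $\tau_t$. It equals $\tilde e_k$ when $\tau_t\ge k$, and $|\tilde e_k-\tilde e_k^{\,t}|_k\le r_t$ always holds by nonexpansiveness. Therefore
\begin{align*}
\E_\tau\big[(1_{\{\tau_t=k\}}-\pi_{kt})\langle F_k\tilde e_k,J_{kt}\rangle_{k+1}\big]
&=\E_\tau\big[(1_{\{\tau_t=k\}}-\pi_{kt})\langle F_k\tilde e_k-F_k\tilde e_k^{\,t},J_{kt}\rangle_{k+1}\big]\\
&=-\pi_{kt}\,\E_\tau\langle F_k\tilde e_k-F_k\tilde e_k^{\,t},J_{kt}\rangle_{k+1}\le\pi_{kt}r_t^2 .
\end{align*}
Expanding the square gives
\[
\E_\tau|\tilde e_{k+1}-e_{k+1}|_{k+1}^2\le\E_\tau|\tilde e_k-e_k|_k^2+3\sum_t\pi_{kt}r_t^2 .
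\]
Since $\sum_k\pi_{kt}=1$, we obtain $\E_\tau|\tilde e_k-e_k|_k^2\le3\sum_tr_t^2$ for all $k$. Consequently, for every realization of the noise,
\begin{equation}\label{round}
\sup_k|e_k|_k\le\E_\tau\sup_k|\tilde e_k|_k+\Big(3\sum_tr_t^2\Big)^{1/2}.
\end{equation}

\emph{Step 2: fix the times and average over the noise.} Now the $U_k$ involve disjoint sets of noise terms. They are independent and centered, and $\sum_k\E|U_k|_{k+1}^2\le S$. Thus $|\tilde e_k|_k^2+\sum_{j\ge k}\E|U_j|_{j+1}^2$ is a nonnegative supermartingale with initial value at most $S$. Ville's maximal inequality gives $\mathbb{P}(\sup_k|\tilde e_k|_k>a)\le S/a^2$ for $a>0$. Integrating $\min\{1,S/a^2\}$ over $a$ gives $\E\sup_k|\tilde e_k|_k\le2\sqrt S$.

Taking expectations in (\ref{round}) yields the bound $(2+\sqrt3)\sqrt S\le4\sqrt S$.
\end{proof}

Theorem \ref{t:max} needs no mixing time and no regularity of the weights. Deterministic inputs can be absorbed into $F_k$, since translations preserve nonexpansiveness.

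\section{Convergence and divergence of VRA-GT}\label{s:conv}

We first show that the noise-free step is nonexpansive in suitable norms. For $\omega=(\x,\p)$ and $\omega'=(\x',\p')$ put
\[
\Delta(\omega,\omega')=\|\g(\x)-\g(\x')\|^2+\|\hat\x-\hat\x'\|_R^2+\|\p-\p'\|_C^2 .
\]

\begin{lem}\label{l:ne}
Under Assumptions \ref{a:f} and \ref{a:net}, there are $\theta\in(0,1]$ and $\mu,\kappa>0$, depending only on $L,R,C,\gamma$, with the following property. If Assumption \ref{a:par} holds, there is a bounded nondecreasing sequence $\Lambda_k\ge1$ such that the Euclidean norms
\[
|(\x,\p)|_k^2:=V_k(\x,\p)/\Lambda_k,\qquad V_k(\x,\p):=\|u\tr(\x+\alpha_k\p)/n\|^2+\|\hat\x\|_R^2+\mu\alpha_k\|\p\|_C^2,
\]
satisfy, for all $k\ge k_0$,
\begin{gather}
|T_k\omega-T_k\omega'|_{k+1}^2\le|\omega-\omega'|_k^2-\kappa\alpha_k\Delta(\omega,\omega'),\label{ne}\\
K^{-1}\|\x\|\le|(\x,\p)|_k\le K(\|\x\|+\|\p\|).\label{equiv}
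\end{gather}
\end{lem}

\begin{proof}
In this proof $\x,\p,\g,\x^+,\p^+$ denote differences between the quantities at $\omega$ and at $\omega'$. Write $\alpha=\alpha_k$ and $\beta=\beta_k$, so that $\alpha\le\theta\beta\le1$. Put $m=u\tr(\x+\alpha\p)/n$, $m^+=u\tr(\x^++\alpha\p^+)/n$ and $\bar g=\one\tr\g/n$.

The definition of $T_k$ gives $m^+=m-c\alpha\bar g$. For every $i$ we have $m=x_i-\hat x_i+\alpha u\tr\p/n$. Hence (\ref{coco}) and Young's inequality give
\[
n\langle m,\bar g\rangle=\sum_i\langle m,g_i\rangle\ge\frac{\|\g\|^2}{2L}-K\big(\|\hat\x\|_R^2+\alpha^2\|\p\|_C^2\big).
\]
We combine this with (\ref{contr}) and with the inequality $((1-\tau)a+b)^2\le(1-\tau)a^2+b^2/\tau$ for $\tau\in(0,1]$. With $c_0=c/(nL)$ and a constant $K_1$ depending only on $L,R,C,\gamma$,
\begin{align*}
\|m^+\|^2&\le\|m\|^2-c_0\alpha\|\g\|^2+K_1\alpha\|\hat\x\|_R^2+K_1\alpha^2(\|\g\|^2+\|\p\|_C^2),\\
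\|\hat\x^+\|_R^2&\le(1-\rho\beta)\|\hat\x\|_R^2+K_1(\alpha^2/\beta)(\|\g\|^2+\|\p\|_C^2),\\
\|\p^+\|_C^2&\le(1-\rho)\|\p\|_C^2+K_1\|\g\|^2 .
\end{align*}
Since $\alpha^2\le\alpha^2/\beta\le\theta\alpha$ and $\beta\ge\alpha/\theta$, these bounds give
\[
V_k(\x^+,\p^+)\le V_k(\x,\p)-\alpha\Big[(c_0-2K_1\theta-\mu K_1)\|\g\|^2+\Big(\frac\rho\theta-K_1\Big)\|\hat\x\|_R^2+(\mu\rho-2K_1\theta)\|\p\|_C^2\Big].
\]
Take $\mu=c_0/(2K_1)$, and then take $\theta$ so small that the three coefficients are positive.

It remains to pass from $V_k$ to $V_{k+1}$. Let $\delta_k=\alpha_k-\alpha_{k+1}\in[0,\alpha_k]$. Choose $K_2>0$ with $\|u\tr\p/n\|^2\le K_2\mu\|\p\|_C^2$ for all $\p$. For any $(\x,\p)$, with $m$ as above,
\[
\|m-\delta_ku\tr\p/n\|^2\le(1+K_2\delta_k)\|m\|^2+(K_2\delta_k^2+\delta_k)\mu\|\p\|_C^2 .
\]
Adding $\|\hat\x\|_R^2+\mu(\alpha_k-\delta_k)\|\p\|_C^2$ and using $\delta_k\le\alpha_k$ gives $V_{k+1}\le(1+K_2\delta_k)V_k$. So (\ref{ne}) holds with $\Lambda_k=\prod_{j=k_0}^{k-1}(1+K_2\delta_j)\le e^{K_2}$. Finally, (\ref{equiv}) follows from $\x=\one(m-\alpha_ku\tr\p/n)+\hat\x$ and $\alpha_k^2\le\alpha_k\le1$.
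\end{proof}

The next lemma treats deterministic inputs.

\begin{lem}\label{l:det}
Let Assumptions \ref{a:f}, \ref{a:net} and \ref{a:par} hold, and let $\omega_{k+1}=T_k\omega_k+(\w_k,0)$. Suppose that either (a) $\sum_k\|\w_k\|<\infty$, or (b) $X^*$ is a singleton and $\|\w_k\|=o(\alpha_k)$. Then $\x_k\to\one x^\infty$ for some $x^\infty\in X^*$.
\end{lem}

\begin{proof}
Fix $x^*\in X^*$ and put $d_k=|\omega_k-\omega^*|_k$. We use the following observation. If a sequence of states has bounded $\x$-components and $\Delta(\cdot,\omega^*)\to0$ along it, then a subsequence tends to some $(\one x^\infty,\p^*)$ with $\g(\one x^\infty)=\g^*$. In particular $x^\infty\in X^*$.

(a) By Lemma \ref{l:ne}, $d_{k+1}\le d_k+K\|\w_k\|$. So $d_k$ converges, for every choice of $x^*$, and $\x_k$ is bounded. Then $d_{k+1}^2\le d_k^2-\kappa\alpha_k\Delta(\omega_k,\omega^*)+K\|\w_k\|$, so $\sum_k\alpha_k\Delta(\omega_k,\omega^*)<\infty$. Since $\sum_k\alpha_k=\infty$, the observation gives a subsequence tending to $(\one x^\infty,\p^*)$ with $x^\infty\in X^*$. For the choice $x^*=x^\infty$ the limit of $d_k$ is therefore zero.

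(b) Fix $\epsilon>0$. The observation, (\ref{equiv}) and uniqueness of $x^*$ give
\[
\delta:=\inf\{\Delta(\omega,\omega^*):k\ge k_0,\ |\omega-\omega^*|_k=\epsilon\}>0 .
\]
Suppose $d_k\ge\epsilon$. Let $\omega$ be the point of the segment from $\omega^*$ to $\omega_k$ with $|\omega-\omega^*|_k=\epsilon$. Applying (\ref{ne}) to the pairs $(\omega_k,\omega)$ and $(\omega,\omega^*)$ gives
\[
d_{k+1}\le(d_k-\epsilon)+(\epsilon^2-\kappa\delta\alpha_k)^{1/2}+o(\alpha_k)\le d_k-\frac{\kappa\delta}{2\epsilon}\alpha_k+o(\alpha_k).
\]
If $d_k<\epsilon$, then $d_{k+1}\le\epsilon+o(1)$. Since $\sum_k\alpha_k=\infty$, it follows that $\limsup_kd_k\le\epsilon$.
\end{proof}

We can now prove that the criterion is sufficient.

\begin{thm}\label{t:suf}
Suppose that Assumptions \ref{a:f}--\ref{a:par} and (\ref{crit}) hold. Then VRA-GT converges almost surely.
\end{thm}

\begin{proof}
By (\ref{phi})--(\ref{sys}), the noise $\xi_t$ enters only $\w_t$, with coefficient $\beta_tD$. The coefficient of $\zeta_t$ in $\w_k$ is $M_{kt}=-\gamma\alpha_k\sum_{j\le k}\lambda_{jt}G_{k-j}B$, which vanishes for $k\le t$. As $\alpha_k$ is nonincreasing,
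\[
\sum_k\|M_{kt}\|\le K\sum_j\lambda_{jt}\sum_{m\ge0}\alpha_{j+m}\|G_m\|\le Kb_t .
\]
For $N\ge k_0$, let $(\x_k^N,\p_k^N)$ solve (\ref{sys}) with $\xi_t=\zeta_t=0$ for $t>N$. Its input is almost surely absolutely summable. By Lemma \ref{l:det}(a), $\x_k^N$ tends to a point of the closed set $\one X^*$.

The two trajectories agree up to time $N$. Condition on the noise up to time $N$, and apply Theorem \ref{t:max} from time $N$ on, with the norms of Lemma \ref{l:ne}. This gives
\begin{equation}\label{tail}
\E\sup_k\|\x_k-\x_k^N\|\le K\Big(\sum_{t>N}\beta_t^2\E\|\xi_t\|^2+\sum_{t>N,\ \sigma_t>0}b_t^2\sigma_t^2\Big)^{1/2},
\end{equation}
which tends to zero as $N\to\infty$. Along a subsequence of $N$, the supremum tends to zero almost surely. So $\{\x_k\}$ is almost surely a uniform limit of sequences that converge in $\one X^*$. Hence it converges in $\one X^*$.
\end{proof}

For noise of constant variance, Theorem \ref{t:suf} with $\eta_k\equiv1$ allows $\alpha_k\asymp k^{-q}$ for every $q\in(1/2,1]$. The conditions of \cite{ZSL} require $q>3/4$. The theorem also repairs \cite[Theorem 2]{ZSL} for nonincreasing stepsizes. If $\alpha_k=\mathcal{O}(\eta_k)$, then (\ref{bt}) gives $b_t=\mathcal{O}(\eta_t)$, so the hypothesis $\sum_t\eta_t^2\sigma_t^2<\infty$ of that theorem implies (\ref{crit}).

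The following theorem shows that (\ref{crit}) cannot be weakened on any problem with an unbounded solution set.

\begin{thm}\label{t:nec}
Suppose that Assumptions \ref{a:f}--\ref{a:par} hold, the noise is Gaussian, $\inf_k\alpha_{k+1}/\alpha_k>0$, and $X^*$ is unbounded. If (\ref{crit}) fails, then $\sup_k\|\x_k\|=\infty$ with probability at least $1/2$, and with probability one if $X^*$ contains a line. Hence VRA-GT converges almost surely if and only if (\ref{crit}) holds.
\end{thm}

\begin{proof}
The closed convex set $X^*$ contains a ray $\{x^*+re:r\ge0\}$ with $\|e\|=1$. On this ray $\nabla f_i=g_i^*$. By monotonicity, $\langle\nabla f_i(x)-g_i^*,x-x^*-re\rangle\ge0$ for all $x$ and $r\ge0$. Letting $r\to\infty$ gives $\langle\nabla f_i(x)-g_i^*,e\rangle\le0$. So $\bar g_k:=\one\tr\g(\x_k)/n$ satisfies $\langle\bar g_k,e\rangle\le0$.

By (\ref{sys}),
\begin{equation}\label{avg}
\bar x_{k+1}=\bar x_1-c\sum_{j\le k}\alpha_j\bar g_j-Q_k+W_k,\qquad Q_k=\frac1n\sum_{j\le k}\alpha_ju\tr(\p_{j+1}-\p_j),\qquad W_k=\frac1n\sum_{j\le k}u\tr\w_j .
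\end{equation}
If the gradients $\g(\x_k)$ are bounded, then $\p_k$ is bounded, and summation by parts shows that $Q_k$ is bounded. Thus $\sup_k\|\x_k\|<\infty$ implies $\sup_k\langle W_k,e\rangle<\infty$.

We next show that the variance of the centered Gaussian variable $\langle W_k,e\rangle$ tends to infinity. Let $\ell$ be an agent that pushes to somebody, and let $B_\ell\ge0$ be the corresponding column of $B$. The coefficient of the $\ell$-th row of $\zeta_t$ in $-nW_k$ is
\begin{equation}\label{abel}
\sum_{j\le k}\alpha_j(S_{j+1}-S_j)=\alpha_kS_{k+1}+\sum_{j=2}^k(\alpha_{j-1}-\alpha_j)S_j,\qquad S_{j+1}=\gamma\sum_{i\le j}\lambda_{it}\,u\tr C_\gamma^{j-i}B_\ell,
\end{equation}
where $S_1=0$. The numbers $u\tr C_\gamma^mB_\ell$ are nonnegative and tend to $c\,\one\tr B_\ell>0$. So there are $m_0$ and $c_1>0$, independent of $\ell$, $t$ and $j$, such that $S_{j+1}\ge c_1\sum_{i\le j-m_0}\lambda_{it}$.

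The right side of the identity in (\ref{abel}) is nondecreasing in each $S_j$. Substituting the lower bound shows that the coefficient is at least
\[
c_1\sum_{i\le k-m_0}\alpha_{i+m_0}\lambda_{it}\ge c_2\sum_{i\le k-m_0}\alpha_i\lambda_{it},
\]
where $c_2>0$ because $\inf_k\alpha_{k+1}/\alpha_k>0$. By independence,
\[
\operatorname{Var}\langle W_k,e\rangle\ge\frac{c_2^2}{n^2d}\sum_t\sigma_t^2\Big(\sum_{i\le k-m_0}\alpha_i\lambda_{it}\Big)^2 .
\]
The right side tends to infinity by monotone convergence, since (\ref{crit}) fails.

For each $a>0$ it follows that $\mathbb{P}(\sup_k\langle W_k,e\rangle\le a)\le\lim_k\mathbb{P}(\langle W_k,e\rangle\le a)=1/2$. Letting $a\to\infty$ proves the first claim. If $X^*$ contains a line, the argument applies to both $e$ and $-e$, and $\mathbb{P}(|\langle W_k,e\rangle|\le a)\to0$ proves the second. The equivalence follows from Theorem \ref{t:suf}.
\end{proof}

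If the graph of $R$ is strongly connected, the same proof shows that the condition $\sum_k\beta_k^2\E\|\xi_k\|^2<\infty$ is also necessary. Indeed, row $j$ of $\xi_t$ enters $W_k$, for $k\ge t$, with coefficient $\beta_tu_j(1-R_{jj})/n>0$. We now make the criterion explicit.

\begin{cor}\label{c:main}
Let Assumption \ref{a:par} hold and let $\sigma_t>0$ for all $t$.
\begin{itemize}
\item[(i)] Let $\sigma_t^2\asymp t^r$ with $0\le r<1$. If (\ref{crit}) holds for some $\{\eta_k\}$, then it holds for $\eta_k\equiv1$ and the same stepsizes.
\item[(ii)] Let $\sigma_t^2\asymp t^r$ with $0\le r<1$, let $\alpha_k\asymp k^{-q}$ with $0<q\le1$, and let $\eta_k=a/k$ with $0<a<1$. Then (\ref{crit}) holds if and only if $2q>1+r$ and $a>1-q$.
\item[(iii)] Condition (\ref{crit}) implies $\sum_t\sigma_t^{-2}=\infty$. Conversely, suppose that $\sum_t\sigma_t^{-2}=\infty$, that $\sigma_t$ is nondecreasing, and that $\E\|\xi_t\|^2=\mathcal{O}(\sigma_t^2)$. Then the parameter conditions of Theorem \ref{t:suf} can be met with $\eta_k\equiv1$.
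\end{itemize}
\end{cor}

\begin{proof}
For $k\ge2$ we have $\sum_{t<k}\lambda_{kt}=1-\prod_{j<k}(1-\eta_j)\ge\eta_1$. Hence
\begin{equation}\label{mass}
\sum_{t\le N}b_t\ge\eta_1\sum_{k=2}^{N+1}\alpha_k\ge\eta_1N\alpha_{N+1}.
\end{equation}

(i) We follow the usual proof of Hardy's inequality. Fix $r'\in(r,1)$. By (\ref{mass}) and the Cauchy--Schwarz inequality,
\[
N^r\alpha_{N+1}^2\le KN^{r-1-r'}\sum_{t\le N}t^{r'}b_t^2 .
\]
Summing over $N$ gives $\sum_NN^r\alpha_{N+1}^2\le K\sum_tt^rb_t^2<\infty$. This is (\ref{crit}) for $\eta_k\equiv1$, where $b_t=\alpha_{t+1}$.

(ii) Here $\lambda_{kt}\asymp t^{a-1}k^{-a}$ for $k>t$. So $b_t=\infty$ if $a+q\le1$, and $b_t\asymp t^{-q}$ otherwise.

(iii) By (\ref{mass}), $\sum_tb_t=\infty$, and the Cauchy--Schwarz inequality gives the first claim. For the converse take $\beta_k=\sigma_k^{-2}/\sum_{j\le k}\sigma_j^{-2}$ and $\alpha_k=\theta\beta_k$. These sequences are nonincreasing. The Abel--Dini theorem gives $\sum_k\beta_k=\infty$ and $\sum_k\beta_k^2\sigma_k^2<\infty$.
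\end{proof}

In the setting of Theorem \ref{t:nec}, part (i) says that VRA never enlarges the set of convergent stepsizes for these variances, and part (ii) says that it can shrink this set. Part (iii) gives the limit on noise growth for all tunings. None of this concerns rates on strongly convex problems, where VRA can help.

Our last theorem identifies the problems on which the weights $\eta_k$ need no relation to the stepsizes. We use \cite[Theorem 1]{ZSL}: if $\sum_k\eta_k=\infty$, $\sum_k\eta_k^2<\infty$ and $\sum_k\eta_k^2\sigma_k^2<\infty$, then $\phi_k\to0$ almost surely. By (\ref{psi}), $\psi_k\to0$ as well.

\begin{thm}\label{t:uni}
Suppose that Assumptions \ref{a:f}--\ref{a:par} hold and the noise is standard Gaussian. Call $\{\eta_k\}\subset(0,1)$ admissible if $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$.
\begin{itemize}
\item[(i)] If $X^*$ is a singleton, VRA-GT converges almost surely for every admissible sequence.
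\item[(ii)] There is an admissible sequence, depending only on $\{\alpha_k\}$, for which VRA-GT converges with probability zero whenever $X^*$ is not a singleton.
\end{itemize}
\end{thm}

\begin{proof}
(i) Condition on all the push noise, and let $\x_k^N$ be the trajectory with $\xi_t=0$ for $t>N$. Its input is $o(\alpha_k)$, so $\x^N_k\to\one x^*$ by Lemma \ref{l:det}(b). Theorem \ref{t:max} gives (\ref{tail}) without its second sum. We conclude as in Theorem \ref{t:suf}.

(ii) \emph{The weights.} Put $N_1=2$ and $l_j=N_j^3$. Choose $N_{j+1}>2l_j$ so that the window $I_j=\{2l_j,\dots,N_{j+1}\}$ satisfies $\sum_{k\in I_j}\alpha_k\ge l_j$. Let $\eta_k=1/k$ if $N_j\le k<l_j$ for some $j$, and let $\eta_k=2^{-k}$ otherwise. This sequence is admissible, so $\phi_k\to0$ almost surely.

For $N_j\le k<l_j$ we have $k\phi_{k+1}=(k-1)\phi_k+B\zeta_k$. Hence
\[
\one\tr\phi_{l_j}=\frac{(N_j-1)\one\tr\phi_{N_j}+\sqrt{l_j-N_j}\,Y_j}{l_j-1},\qquad Y_j:=\frac{1}{\sqrt{l_j-N_j}}\sum_{t=N_j}^{l_j-1}\one\tr B\zeta_t .
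\]
The $Y_j$ are independent and identically distributed nondegenerate Gaussian vectors. Almost surely they visit every open ball infinitely often.

Since $\|\zeta_t\|=\mathcal{O}(t)$ almost surely, $\|\phi_k-\phi_{l_j}\|=o(l_j^{-1/2})$ uniformly for $l_j\le k\le N_{j+1}$. By (\ref{psi}), $\psi_k=\gamma\Pi_C\phi_{l_j}+o(l_j^{-1/2})$ uniformly for $k\in I_j$. So, along any subsequence on which $Y_j$ is bounded,
\begin{equation}\label{window}
l_j^{1/2}\psi_k=\frac\gamma n\,vY_j+o(1)\qquad\text{uniformly for }k\in I_j .
\end{equation}

\emph{Non-convergence.} Fix $x^*\in X^*$. Let $\mathcal{A}$ be the event that $\x_k\to\one x^\infty$ with $x^\infty\in X^*$ and $h:=x^\infty-x^*\ne0$. It suffices to show that $\mathbb{P}(\mathcal{A})=0$, because we can apply this to two different points $x^*$.

On $\mathcal{A}$ we have $\p_k\to\p^*$ and $\w_k\to0$ almost surely. Hence $T_k\omega_k-\omega^*\to(\one h,0)$, and $d_k=|\omega_k-\omega^*|_k$ is bounded. By (\ref{ne}),
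\[
d_{k+1}^2\le d_k^2+2\langle T_k\omega_k-\omega^*,(\w_k,0)\rangle_{k+1}+K\beta_k^2\|\xi_k\|^2+K\alpha_k^2\|\psi_k\|^2 .
\]
The series $\sum_k\beta_k^2\|\xi_k\|^2$ converges almost surely. The terms $\langle T_k\omega_k-\omega^*,(\beta_kD\xi_k,0)\rangle_{k+1}$ are martingale differences for the filtration generated by all the push noise and the past pull noise. Their conditional variances are summable on $\mathcal{A}$, so their series converges almost surely on $\mathcal{A}$.

With $\Lambda=\lim_k\Lambda_k$, the definition of $V_k$ gives, on $\mathcal{A}$,
\[
\langle T_k\omega_k-\omega^*,(\psi_k,0)\rangle_{k+1}=\Lambda^{-1}\langle h,u\tr\psi_k/n\rangle+o(\|\psi_k\|).
\]
Summing the inequality for $d_k^2$ over $I_j$, we find that almost surely on $\mathcal{A}$
\[
\sup_j\sum_{k\in I_j}\alpha_k\big(\langle h,u\tr\psi_k/n\rangle+o(\|\psi_k\|)\big)<\infty .
\]
But infinitely many $j$ satisfy $\|Y_j-h\|<\|h\|/2$. For all large such $j$, (\ref{window}) shows that the sum is at least
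\[
\frac{\gamma c\|h\|^2}{4n}\,l_j^{-1/2}\sum_{k\in I_j}\alpha_k\ge\frac{\gamma c\|h\|^2}{4n}\,l_j^{1/2},
\]
which tends to infinity. Hence $\mathbb{P}(\mathcal{A})=0$.
\end{proof}

Theorem \ref{t:uni} applies to all nonincreasing stepsizes allowed in \cite[Theorem 2]{ZSL}, so that theorem cannot hold as stated. Its proof uses $\sum_k\beta_k\|\phi_k\|^2<\infty$, whereas \cite[Theorem 1]{ZSL} provides only $\sum_k\eta_k\|\phi_k\|^2<\infty$. Our results do not contradict Theorems 1 and 3 of \cite{ZSL}.

\section{An example with unbounded objective values}\label{s:ex}

One might hope that the failure is only a harmless drift along $X^*$. We show that it is not, using power-law parameters. Write $x=(x^{(1)},x^{(2)})\in\mathbb{R}^2$, and give every agent the function
\[
f(x)=\chi(\|x\|)-x^{(2)},\qquad \chi(r)=\begin{cases}(1+r^2)/2,&r\le1,\\ r,&r\ge1.\end{cases}
\]
It is convex, and its gradient $x/\max\{1,\|x\|\}-(0,1)$ is bounded and $1$-Lipschitz. Its minimum is $0$, attained on the ray $X^*=\{(0,r):r\ge1\}$. Take any network satisfying Assumption \ref{a:net}, standard Gaussian noise, and
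\[
\gamma=0.8,\qquad \beta_k=\frac{0.1}{1+k^{0.6}},\qquad \alpha_k=\frac{0.1}{1+k^{0.9}},\qquad \eta_k=\frac{0.01}{k}.
\]
The first three choices are those of the experiments in \cite{ZSL}. Every hypothesis of \cite[Theorem 2]{ZSL} holds.

\begin{prop}\label{p:ex}
With probability at least $1/2$, every agent $i$ satisfies $\limsup_kk^{-0.06}f(x_{i,k})=\infty$. If $\eta_k$ is replaced by $1$, the method converges almost surely.
\end{prop}

\begin{proof}
The second claim follows from Theorem \ref{t:suf}. For the first, put $P_k=\prod_{j<k}(1-\eta_j)$, so that $k^{0.01}P_k$ has a positive limit. We have $\phi_k=P_k\sum_{t<k}(\eta_t/P_{t+1})B\zeta_t$, and the coefficients $\eta_t/P_{t+1}\asymp t^{-0.99}$ are square summable. Thus $k^{0.01}\phi_k$ tends almost surely to a matrix $\Phi$, and $\one\tr\Phi$ is a centered nondegenerate Gaussian vector. By (\ref{psi}), $k^{0.01}\psi_k\to\gamma\Pi_C\Phi$. The series $\sum_k\beta_kD\xi_k$ converges almost surely. So in (\ref{avg}) we have $W_k=(Z+o(1))k^{0.09}$, where $Z$ is a nonzero multiple of $\one\tr\Phi$.

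The gradients are bounded, hence so are $\p_k$ and $Q_k$. Moreover,
\[
\hat\x_{k+1}=R_k\hat\x_k+\beta_k(I-\Pi_R)D\xi_k+\mathcal{O}(\alpha_k).
\]
The response of this linear recursion to $\xi_k$ is almost surely bounded, by Theorem \ref{t:max} applied to the maps $R_k$ on the range of $I-\Pi_R$. The rest is bounded by (\ref{contr}) and $\alpha_k\le\beta_k$. So $\hat\x_k$ is bounded, and for every $i$
\begin{equation}\label{exx}
x_{i,k}=-c\sum_{j<k}\alpha_j\bar g_j+(Z+o(1))k^{0.09}.
\end{equation}

We work on the event $\{Z^{(2)}>0,\ Z^{(1)}\ne0\}$, which has probability $1/2$. Since $\partial_2f\le0$, (\ref{exx}) gives $\|x_{i,k}\|\ge Z^{(2)}k^{0.09}/2$ for large $k$. It also gives $\|x_{i,k}\|=\mathcal{O}(k^{0.1})$. For $\|x\|\ge1$,
\[
f(x)=\|x\|-x^{(2)}\ge\frac{(x^{(1)})^2}{2\|x\|}=\frac{\|x\|}{2}\big(\partial_1f(x)\big)^2 .
\]
Suppose that $f(x_{i,k})=\mathcal{O}(k^{0.06})$ for one agent. Then this holds for all agents, because $f$ is Lipschitz and $\hat\x_k$ is bounded. The last display gives $x_{i,k}^{(1)}=\mathcal{O}(k^{0.08})$ and $\partial_1f(x_{i,k})=\mathcal{O}(k^{-0.015})$. Hence $\sum_{j<k}\alpha_j\bar g_j^{(1)}=\mathcal{O}(k^{0.085})$. The first coordinate of (\ref{exx}) then forces $Z^{(1)}=0$, a contradiction.
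\end{proof}

In this example the aggregation error $\phi_k$ tends to zero almost surely, as VRA intends. The method still fails, while the same method with unfiltered noise converges.

\end{document}
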